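# Hierarchical Model Predictive Control of Input-Constrained Linear Cascades with a Maximal Region of Attraction Using Self-Tuning λ-Contractive Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-rate, two-layer model predictive control (MPC) of a linear plant driven by a controllable linear actuator with bounded inputs, without disturbances or state constraints. Vermillion, Menezes and Kolmanovsky established asymptotic stability on a set of initially feasible states, for jointly designed loops that satisfy a model matching or small gain condition. We give a controller that likewise exchanges one pair of trajectories per step. Whenever the cascade is stabilizable, it stabilizes the origin at a fixed exponential rate, and its region of attraction is the entire null controllable set.

Besides these trajectories and a status bit, the loops share only a horizon, which can be any upper bound on the order of the cascade, and the model and state of the plant modes outside the closed unit disc. The inner loop may need a longer horizon during a start-up phase. If plant and actuator have no common eigenvalue on the unit circle, the settling time is within a constant factor of the centralized minimum time, uniformly in the initial state. We also prove that an outer loop that acts first and does not know the actuator must disclose these modes if the maximal region is to be attained for every actuator. Without any disclosure, local exponential stability remains achievable.

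## 1. Introduction

We consider a plant that is driven through a dynamic actuator and controlled in two layers. The actuator output $v$ is the *virtual control input*. An outer loop requests a trajectory for $v$, and an inner loop chooses the real input $u$, which is subject to saturation. This arrangement is attractive for two reasons:

1. An actuator can be replaced, ideally without redesigning the outer loop.
2. Each loop works with only part of the overall model.

Existing stability guarantees give up much of the first advantage. Picasso et al. (2010) and Farina et al. (2018) run the layers at different rates, and Di Gregorio et al. (2026) rely on time scale separation. In the contract designs of Bäthge et al. (2018) and Di Cairano (2019), the upper layer is made robust to an error bound declared by the lower layer. Stamouli et al. (2025) design the tracker and the planner's constraints jointly. Moriyasu et al. (2026) reproduce centralized MPC by placing the lower level's constraints and stationarity condition in the upper level. Among distributed schemes, Stewart et al. (2010) use a plantwide model and a feasible initial plan, while Belgioioso et al. (2022) need sufficiently many communication rounds per step. Several of these works treat state constraints or disturbances, which we do not.

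The closest work is that of Vermillion, Menezes and Kolmanovsky (2013), referred to below as VMK. Their loops run at the same rate, exchange predictions once per step, and admit arbitrary stage costs. Their main theorem gives asymptotic stability with region of attraction $X$, the set on which an initial feasibility assumption holds. The inner loop must match a reference model, either exactly or well enough for a small gain condition. The terminal sets and rate-like bounds are computed from both subsystems together.

We retain this architecture, along with the use of $\lambda$-contractive sets and rate-like constraints. The difference is that our outer loop does not impose a contraction rate. It requests a correction, observes whether the reply produces contraction, and lowers the rate if it does not. For a controllable actuator with a compact input set, this strengthens the theorem of VMK in four ways (Theorem 9):

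- **Hypotheses.** Stabilizability of the cascade, which is necessary, replaces the matching, small gain and initial feasibility conditions.
- **Region.** The region of attraction is the whole null controllable set, which no controller can exceed. Stability is global if no eigenvalue lies outside the closed unit disc. This covers integrator chains driven by non-minimum phase actuators.
- **Speed.** Convergence is exponential. If plant and actuator share no eigenvalue on the unit circle, the settling time is at most a constant times the centralized minimum.
- **Modularity.** The outer loop needs only a bound on the order of the actuator. The inner loop needs only the horizon and the exponentially unstable part of the plant.

The price is a lower bound on the horizon and a longer inner horizon at start-up. For exponentially unstable plants, the inner optimization also has extra states. Section 7 shows that the corresponding information must be passed on for an actuator-independent outer loop to attain the maximal region, but need not be for local stability.

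Several tools come from earlier work. The ellipsoids in Section 4 solve the parametric Lyapunov equation of Zhou et al. (2009), whose determinant identity we use. Scheduling such a family on the state goes back to Korobov (1979) and Megretski (1996), and was used in centralized MPC by Casavola et al. (1999). Ovseevich (2015) gives a local centralized feedback with steering time of optimal order. We also use low-and-high gain scaling (Lin and Saberi, 1995), switching on a failed Lyapunov test (Fu and Barmish, 1986), constraint tightening (Chisci et al., 2001), and a terminal equality on unstable modes (Rawlings and Muske, 1993). That least-squares tracking yields a descent direction for any actuator is familiar from norm-optimal learning control (Amann et al., 1996). Our main step, Proposition 3, shows that one such tracking step per sample contracts a family of ellipsoids built from the plant alone.

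## 2. Problem Statement

The cascade is

$$
x_1(k+1)=A_1x_1(k)+B_1v(k),\qquad x_2(k+1)=A_2x_2(k)+B_2u(k),\qquad v(k)=Cx_2(k), \tag{1}
$$

with plant state $x_1\in\mathbb R^{n_1}$, actuator state $x_2\in\mathbb R^{n_2}$, $v\in\mathbb R^q$ and $u\in\mathbb R^p$. We write $x=(x_1,x_2)$. An input sequence is *admissible* if it takes values in $U$. Vector norms are Euclidean, matrix norms are induced, and $\mathbb B$ is the closed unit ball. Our standing assumptions are:

- *Assumption 1:* The cascade (1), without constraints, is stabilizable.
- *Assumption 2:* The actuator pair $(A_2,B_2)$ is controllable.
- *Assumption 3:* $U$ is compact and has $0$ in its interior.

Assumption 1 is necessary for stabilization. Assumption 2 and the interior condition are also made by VMK. The set $U$ need not be convex.

The *null controllable set* $X_\infty$ consists of the initial states from which some admissible input gives $x(k)\to0$. It contains the region of attraction of every controller that respects $U$.

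Choose plant coordinates $x_1=(x_s,x_c,x_a)$ with $A_1=\operatorname{diag}(A_s,A_c,A_a)$, where the eigenvalues of the three blocks lie inside, on, and outside the unit circle, respectively. Let $B_s,B_c,B_a$ be the corresponding blocks of $B_1$, and $n_s,n_c,n_a$ the dimensions. Any block may be absent. The inner loop works with $z=(x_a,x_2)$, which obeys

$$
z(k+1)=A_zz(k)+B_zu(k),\quad v=C_zz,\qquad 
A_z=\begin{bmatrix}A_a&B_aC\\0&A_2\end{bmatrix},\ 
B_z=\begin{bmatrix}0\\B_2\end{bmatrix},\ 
C_z=\begin{bmatrix}0&C\end{bmatrix}. \tag{2}
$$

Let $\tau(z)\le\infty$ be the least number of steps in which an admissible input brings $z$ to zero. Both loops use a horizon $N\ge n_c+n_a+n_2$.

## 3. Control Design Formulation

### 3.1 Design Data of the Two Loops

*Inner loop.* Consider all unconstrained $N$-step inputs that take (2) from $z(0)=0$ to $z(N)=0$. Their outputs $(v(0),\dots,v(N-1))$ form a subspace $\mathcal V\subset\mathbb R^{qN}$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Let $M$ be the linear map that assigns to each element of $\mathcal V$ the least-norm such input producing it. With the parameters of Table 1, define

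$$
U_i=\{u:\ u+i\delta_u\mathbb B\subset U\},\qquad \psi(s)=\min\{s^2,\delta s\}\quad(s\ge0). \tag{3}
$$

*Outer loop.* Put $n=\max\{n_c,1\}$, and scale the coordinates $x_c$ once so that

$$
\Gamma=\begin{bmatrix}A_c^{N-1}B_c&\cdots&A_cB_c&B_c\end{bmatrix}\quad\text{satisfies}\quad\|\Gamma\|^2\le\frac1{4n}. \tag{4}
$$

For $0<\gamma<1$, let

$$
W_\gamma=\sum_{i\ge0}(1-\gamma)^iA_c^{-i}(A_c^{-i})^T,\qquad P_\gamma=W_\gamma^{-1},\qquad Q_\gamma=\frac{A_c^TP_\gamma A_c}{1-\gamma}. \tag{5}
$$

The series converges because $A_c^{-1}$ has spectral radius one. If $n_c=0$, all terms involving these matrices are zero.

**Table 1. Design parameters**

| Parameter | Loop | Requirement | Role |
|---|---|---|---|
| $\delta_v,\ \beta$ | outer | $\delta_v\ge0,\ 0<\beta<1$ | size and decay of the freedom to optimize |
| $h_0$ | outer | $0<h_0\le\min\{1/(2n),\,1-\beta^2\}$ | initial ceiling on the contraction rate |
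| $\delta_u$ | inner | $\delta_u>0,\ N\delta_u\mathbb B\subset U$ | input reserve per step |
| $\delta$ | inner | $\delta>0,\ \delta\lVert M\rVert\le\delta_u$ | correction that can always be delivered |
| $\kappa$ | inner | $\kappa\ge\lVert M\rVert$ | gain of the rate-like constraint |
| $\theta$ | inner | $0<\theta\le1$ | required fraction of tracking improvement |

No requirement links a parameter of one loop to a parameter of the other.

### 3.2 Model Predictive Control Framework

At each step the outer loop acts first. It holds a prediction $\hat{\mathbf v}(k)\in\mathbb R^{qN}$ of $v(k),\dots,v(k+N-1)$, received during the previous step, and a scalar $h(k)$. Initially $\hat{\mathbf v}(0)=0$ and $h(0)=h_0$. It computes

$$
\begin{gathered}
y(k)=A_c^Nx_c(k)+\Gamma\hat{\mathbf v}(k),\qquad b(k)=\delta_v\beta^k\min\{1,\|x_1(0)\|\},\\
\Phi_\gamma(k)=y(k)^TP_\gamma y(k)+b(k)^2 .
\end{gathered}\tag{6}
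$$

Thus $y(k)$ is the predicted terminal value of $x_c$. The scheduled rate is

$$
\gamma(k)=\max\{\gamma\in\{h(k),h(k)/2,h(k)/4,\dots\}:\ \gamma\Phi_\gamma(k)\le h(k)^2\}, \tag{7}
$$

which exists since $P_\gamma\preceq I$. Write $\Phi(k)=\Phi_{\gamma(k)}(k)$.

The outer loop predicts the plant under $v=\mathbf{v_{des}}(k)$. It minimizes a cost $J_1$ over $\mathbf{v_{des}}(k)=\hat{\mathbf v}(k)+\mathbf d(k)$, subject to

$$
\|\mathbf d(k)-\mathbf d^o(k)\|^2\le\frac{\Phi(k)}6,\qquad \mathbf d^o(k)=-\frac1{\gamma(k)}\Gamma^TQ_{\gamma(k)}\,y(k). \tag{8}
$$

It sends $\mathbf{v_{des}}(k)$ and $x_a(k)$ to the inner loop.

The inner loop is initialized with $L=\max\{N,\tau(z(0))\}$, which must be finite. Its initial plan $\hat{\mathbf u}(0)$ is a least-norm admissible $L$-step input that brings $z(0)$ to zero. The steps $k<L$ form the *start-up phase*.

At step $k$ the inner loop chooses a plan $\mathbf u(k)$ with entries $u(t|k)$ for $k\le t<t_k:=\max\{L,k+N\}$. For $k\ge1$, the shifted plan $\hat{\mathbf u}(k)$ is $\mathbf u(k-1)$ without its first entry, with a zero appended if $t_k>t_{k-1}$. Let $\mathbf v(k)$ stack the outputs at times $k,\dots,k+N-1$ under $\mathbf u(k)$. The inner loop minimizes a cost $J_2$ subject to (2) and

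$$z(t_k|k)=0, \tag{9a}$$

$$u(t|k)\in U\ \ (t<L),\qquad u(t|k)\in U_{t-k}\ \ (t\ge L), \tag{9b}$$

$$\|\mathbf u(k)-\hat{\mathbf u}(k)\|\le\kappa\|\mathbf d(k)\|, \tag{9c}$$

$$\|\mathbf v(k)-\mathbf{v_{des}}(k)\|^2\le\|\mathbf d(k)\|^2-\theta\psi(\|\Pi\mathbf d(k)\|)\qquad\text{if }k\ge L. \tag{9d}$$

It applies $u(k)=u(k|k)$. It returns $\hat{\mathbf v}(k+1)$, the outputs at times $k+1,\dots,k+N$ under $\mathbf u(k)$, and one bit indicating whether $k\ge L$.

On forming $y(k+1)$, the outer loop calls a step $k\ge L$ a *success* if

$$
\Phi_{\gamma(k)}(k+1)\le\bigl(1-\gamma(k)/2\bigr)\Phi(k), \tag{10}
$$

and a *failure* otherwise. It sets $h(k+1)=h(k)/2$ after a failure, and $h(k+1)=h(k)$ in all other cases. Test (10) asks whether $(y,b)$ has entered $\lambda G$, where $G=\{(y,b):y^TP_{\gamma(k)}y+b^2\le\Phi(k)\}$ and $\lambda^2=1-\gamma(k)/2$.

The feasible sets are compact, so $J_1$ and $J_2$ may be any lower semicontinuous functions. Our results hold for every sequence of feasible choices.

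Computationally, the outer problem has $n_1$ states and $q$ inputs, and the inner problem has $n_a+n_2$ states and $p$ inputs. Both are convex if $U$ and the costs are. If $n_a=0$, the inner loop contains no plant model. If $n_a=n_1$, it is as large as a centralized problem. Its horizon is $\max\{N,L-k\}$, where $L$ does not depend on $x_s(0)$ or $x_c(0)$ but need not be bounded over $X_\infty$.

Below, $c$ denotes positive constants that may change from line to line. They depend on the cascade and the design parameters, but not on the costs, the initial state or time. Sections 4 and 5 concern trajectories along which (8) and (9) are met. Proposition 6 shows, independently of those sections, that they always can be.

## 4. Deriving λ-Contractive Sets Without an Actuator Model

### 4.1 Authority of the Inner Loop

We first show that the inner loop can move the terminal state $y$ in every direction.

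**Proposition 1** (Controllability and authority): *The system with state $(x_c,z)$ and input $u$ is controllable, and there is $\sigma>0$ such that*

$$
\|\Pi\Gamma^T\eta\|\ge\sigma\|\eta\|\quad\text{for all }\eta\in\mathbb R^{n_c}. \tag{11}
$$

*The set $\{x:\tau(z)<\infty\}$ is open and contains $X_\infty$, and $\tau$ is bounded on its compact subsets.*

**Proof.** Let $(\eta_c,\eta_a,\eta_2)$ be a left eigenvector of this system, with eigenvalue $\zeta$, that annihilates its input matrix. If $|\zeta|\ge1$, padding it with $\eta_s=0$ contradicts Assumption 1. If $|\zeta|<1$, then $\eta_c$ and $\eta_a$ vanish, because $\zeta$ is not an eigenvalue of $A_c$ or $A_a$. Then $\eta_2$ contradicts Assumption 2. The Hautus test gives controllability.

Since $N$ is at least the order of this system, every state $(x_c,0)$ is reachable from zero in $N$ steps. Hence $\Gamma\mathcal V=\mathbb R^{n_c}$, so $\Pi\Gamma^T$ is injective. This is (11).

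By controllability and Assumption 3, $\tau\le N$ on an open neighborhood of $z=0$. Every convergent trajectory enters this neighborhood, so $\tau<\infty$ on $X_\infty$. An input that brings $z$ to zero in $j$ steps brings all nearby states into the neighborhood. Therefore $\tau\le j+N$ near $z$. □

The constant $\sigma$ measures the coupling between the subsystems. Neither loop knows it.

### 4.2 Design of the Contractive Sets

**Proposition 2** (Properties of the ellipsoids): *There is $D\ge1$ such that, for $0<\gamma\le1/(2n)$,*

$$
P_\gamma\preceq n\gamma I,\qquad A_c^TP_\gamma A_c\preceq Q_\gamma\preceq\frac{P_\gamma}{1-n\gamma}\preceq2P_\gamma,\qquad Q_\gamma\preceq P_\gamma+Q_\gamma^2, \tag{12}
$$

$$
P_{\gamma/2}\preceq P_\gamma\preceq DP_{\gamma/2}. \tag{13}
$$

*Moreover, every finite sum $\eta=\sum_{i\ge0}A_c^{-i}w_i$ satisfies*

$$
\eta^TP_\gamma\eta\le\sum_i(1-\gamma)^{-i}\|w_i\|^2. \tag{14}
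$$

**Proof.** Assume $n_c\ge1$ and drop the index $\gamma$. From (5),

$$W-I=(1-\gamma)A_c^{-1}W(A_c^{-1})^T=Q^{-1}.$$

Hence $0\prec P\prec I$ and $Q=P(I-P)^{-1}$. Since $|\det A_c|=1$, taking determinants gives $\det(I-P)=(1-\gamma)^n$. All eigenvalues of $I-P$ lie in $(0,1)$, so each is at least $(1-\gamma)^n\ge1-n\gamma$. This proves the first two parts of (12). The third follows from $Q-P=P^2(I-P)^{-1}\preceq Q^2$.

Clearly $W_{\gamma/2}\succeq W_\gamma$. Each eigenvalue of $W_\gamma^{-1}W_{\gamma/2}$ is therefore at least one, and hence at most $f(\gamma/2)/f(\gamma)$, where $f(\gamma)=\det W_\gamma$. The linear equation above determines $W_\gamma$ uniquely, so $f$ is a rational function, finite and positive on $(0,1)$. The ratio thus has a finite limit as $\gamma\to0$ and is bounded on $(0,1/2]$. This proves (13).

Finally, the Cauchy–Schwarz inequality gives

$$\eta^TP\eta=\sum_i\eta^TPA_c^{-i}w_i\le(\eta^TPWP\eta)^{1/2}\Bigl(\sum_i(1-\gamma)^{-i}\|w_i\|^2\Bigr)^{1/2}.$$

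As $PWP=P$, this is (14). □

We can now show that these sets contract for any actuator, once the ceiling $h$ is low enough.

**Proposition 3** (Contraction from a single exchange): *For every $k\ge L$, we have $\Phi_{\gamma(k)}(k+1)\le3\Phi(k)$. Step $k$ is a success whenever*

$$h(k)\le h^*:=\min\Bigl\{\frac{\theta\sigma^2}4,\ \frac{\theta\delta\sigma}{8\sqrt n}\Bigr\}.$$

**Proof.** Drop the argument $k$, and write $P,Q$ for $P_{\gamma(k)},Q_{\gamma(k)}$. Set

$$\Delta=\mathbf v-\hat{\mathbf v},\qquad \epsilon=\mathbf d-\mathbf d^o,\qquad a=\|\Pi\mathbf d^o\|.$$

Under the new plan, $x_c(k+N|k)=y+\Gamma\Delta$, and $v(k+N|k)=0$ by (9a). Therefore

$$
y(k+1)=A_c(y+\Gamma\Delta). \tag{15}
$$

We have $\Gamma^TQy=-\gamma\mathbf d^o$ and $\beta^2\le1-\gamma$. By (4) and (12), $\Gamma^TQ\Gamma\preceq(\gamma/2)I$. It follows that

$$
\Phi_\gamma(k+1)\le(1-\gamma)\Bigl[y^TQy+b^2-\gamma\bigl(2\langle\mathbf d^o,\Delta\rangle-\tfrac12\|\Delta\|^2\bigr)\Bigr]. \tag{16}
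$$

Constraint (9d) reads $2\langle\mathbf d,\Delta\rangle-\|\Delta\|^2\ge\theta\psi(\|\Pi\mathbf d\|)$. Also, $\frac12\|\Delta\|^2-2\langle\epsilon,\Delta\rangle\ge-2\|\epsilon\|^2$. Adding these gives

$$2\langle\mathbf d^o,\Delta\rangle-\tfrac12\|\Delta\|^2\ge\theta\psi(\|\Pi\mathbf d\|)-2\|\epsilon\|^2 .$$

The function $\psi$ is nondecreasing, with $\psi(2s)\le4\psi(s)$ and $\psi(s)\le s^2$. Since $a\le\|\Pi\mathbf d\|+\|\epsilon\|$, we get $\psi(a)\le4\psi(\|\Pi\mathbf d\|)+4\|\epsilon\|^2$. The right side of the last display is thus at least $\theta\psi(a)/4-3\|\epsilon\|^2$. By (8), $3\|\epsilon\|^2\le\Phi/2$, so (16) becomes

$$
\Phi_\gamma(k+1)\le(1-\gamma)\Bigl[y^TQy+b^2-\frac{\gamma\theta}4\psi(a)+\frac\gamma2\Phi\Bigr]. \tag{17}
$$

As $y^TQy+b^2\le2\Phi$, the first claim follows.

Now let $h\le h^*$. By (12) and (7),

$$\|Qy\|^2\le\|Q\|\,y^TQy\le4n\gamma\Phi\le4nh^2 .$$

Hence $\|Qy\|\le\theta\delta\sigma/4$. We also have $\gamma\le h\le\theta\sigma^2/4$, and $a\ge\sigma\|Qy\|/\gamma$ by (11). Consequently

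$$\frac{\gamma\theta}4\psi(a)\ge\min\Bigl\{\frac{\theta\sigma^2}{4\gamma}\|Qy\|^2,\ \frac{\theta\delta\sigma}4\|Qy\|\Bigr\}\ge\|Qy\|^2\ge y^T(Q-P)y .$$

Substituting in (17) gives $\Phi_\gamma(k+1)\le(1-\gamma)(1+\gamma/2)\Phi\le(1-\gamma/2)\Phi$. □

The argument rests on the factor $1/\gamma$ in $\mathbf d^o$. Because of it, the fraction of the request that the actuator has to deliver tends to zero with $h$.

## 5. Deriving Trajectory Bounds from the Rate-Like Constraints

Section 4 concerns only the predicted terminal state. Constraint (9c) lets us pass from it to the actual signals. Define

$$
\omega(k)=\|y(k)\|+b(k),\qquad \ell(k)=\|x_c(k)\|+\|z(k)\|+\|\mathbf u(k)\|+\|\mathbf{v_{des}}(k)\|.
$$

Since $\|Q_\gamma\|\le2n\gamma$ and $\Phi(k)\le\omega(k)^2$, constraint (8) implies

$$
\|\mathbf d(k)\|\le c\,\omega(k). \tag{18}
$$

**Proposition 4** (Bounds during start-up): *For each compact $K\subset\{x:\tau(z)<\infty\}$ there is $c_K$ such that $x(0)\in K$ implies $L\le c_K$ and*

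$$\|x_s(k)\|+\ell(k)+\omega(k)\le c_K\|x(0)\|,\qquad 0\le k\le L+N.$$

**Proof.** Proposition 1 bounds $L$. For small $z(0)$, the unconstrained least-norm $N$-step null control is admissible, so $L=N$ and $\hat{\mathbf u}(0)$ is linear in $z(0)$. On the rest of $K$, $\|z(0)\|$ is bounded below and $\|\hat{\mathbf u}(0)\|$ is bounded above. In both cases $\|\hat{\mathbf u}(0)\|\le c_K\|x(0)\|$.

Suppose that $x(k)$, $\hat{\mathbf u}(k)$ and $\hat{\mathbf v}(k)$ are bounded by a multiple of $\|x(0)\|$. By (6), (18) and (9c), so are $\omega(k)$, $\mathbf d(k)$, $\mathbf{v_{des}}(k)$ and $\mathbf u(k)$. By linearity, so are the first three quantities at step $k+1$. This induction is needed for a bounded number of steps. □

**Proposition 5** (Bounds after start-up): *For $k\ge L$,*

$$
\ell(k+N)\le c\sum_{j=k}^{k+N}\bigl(\|y(j)\|+\|\mathbf d(j)\|\bigr). \tag{19}
$$

**Proof.** Let $\Omega$ denote the sum. Under $\hat{\mathbf u}(k)$, the state $(x_c,z)$ would equal $(y(k),0)$ at time $k+N$. The input applied at a time $t\in[k,k+N)$ differs from the corresponding entry of $\hat{\mathbf u}(k)$ by the revisions made at steps $k,\dots,t$. By (9c), these total at most $\kappa\Omega$. Hence $\|x_c(k+N)\|+\|z(k+N)\|\le c\Omega$.

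Each entry of $\hat{\mathbf u}(k+N)$ and $\mathbf u(k+N)$ was appended as a zero after step $k$, so it has norm at most $\kappa\Omega$. Finally, $\mathbf{v_{des}}(k+N)$ is a fixed linear function of $z(k+N)$, $\hat{\mathbf u}(k+N)$ and $\mathbf d(k+N)$. □

## 6. Persistent Feasibility, Convergence, and Stability

### 6.1 Persistent Feasibility

**Proposition 6** (Persistent feasibility): *If $\tau(z(0))<\infty$, both optimizations are feasible at every step, and $u(k)\in U$ for all $k$. The inner problem is feasible whatever requests it receives.*

**Proof.** The choice $\mathbf d=\mathbf d^o$ satisfies (8). From (3),

$$U_0=U,\qquad 0\in U_N,\qquad U_{i+1}+\delta_u\mathbb B\subset U_i .$$

Suppose that $k=0$ or that (9) held at step $k-1$. Then $\hat{\mathbf u}(k)$ satisfies (9a), its entries at times $t<L$ lie in $U$, and its entries at times $t\ge L$ lie in $U_{t-k+1}$. For $k<L$ it is therefore feasible.

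For $k\ge L$, take

$$\mathbf u(k)=\hat{\mathbf u}(k)+\vartheta M\Pi\mathbf d,\qquad\vartheta=\min\{1,\delta/\|\Pi\mathbf d\|\},$$

with $\vartheta=1$ if $\Pi\mathbf d=0$. The definition of $M$ gives (9a). The added term has norm at most $\delta_u$ and at most $\kappa\|\mathbf d\|$, which gives (9b) and (9c). Lastly,

$$\|\mathbf d\|^2-\|\vartheta\Pi\mathbf d-\mathbf d\|^2=(2\vartheta-\vartheta^2)\|\Pi\mathbf d\|^2\ge\vartheta\|\Pi\mathbf d\|^2=\psi(\|\Pi\mathbf d\|),$$

which gives (9d). □

Each shift of the plan releases a margin $\delta_u$, so earlier commitments never use up the ability to respond.

### 6.2 Convergence

The next result gives an asymptotic rate that does not depend on the initial state.

**Proposition 7** (Convergence of the terminal state): *There is $\rho_1\in(0,1)$, independent of the initial state and the costs, such that*

$$
\omega(k)\le e^{c/\gamma(L)}\rho_1^{\,k-L}\min\{1,\omega(L)\},\qquad k\ge L. \tag{20}
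$$

**Proof.** Write $\gamma_L=\gamma(L)\le1/2$. Let $F$ be the least nonnegative integer with $\underline h:=2^{-F}h_0\le h^*$. By Proposition 3 there are at most $F$ failures, and $h(k)\ge\underline h$.

*The rate is bounded below.* After a success, $\gamma(k)$ still passes the test in (7), so $\gamma(k+1)\ge\gamma(k)$. After a failure, Proposition 3 and (13) give

$$\frac{\gamma(k)}{16}\Phi_{\gamma(k)/16}(k+1)\le\frac3{16}h(k)^2\le h(k+1)^2,$$

so $\gamma(k+1)\ge\gamma(k)/16$. Thus $\gamma(k)\ge16^{-F}\gamma_L$ for all $k\ge L$.

*The rate is rarely below its ceiling.* Split the times $k\ge L$ into at most $F+1$ intervals on which $h(k)$ has a constant value $h$. On each of them $\gamma(k)$ is nondecreasing. Suppose $\gamma(k)=\dots=\gamma(k+m)=\gamma<h$ within one interval. Then $2\gamma$ was rejected in (7) at time $k+m$, and (13) and (10) give

$$h^2<2\gamma\Phi_{2\gamma}(k+m)\le2D(1-\gamma/2)^m\gamma\Phi_\gamma(k)\le2De^{-m\gamma/2}h^2 .$$

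So each value $\gamma<h$ is held for at most $c/\gamma$ steps per interval. The possible values form a geometric sequence bounded below by $16^{-F}\gamma_L$. Summing, all but at most $c/\gamma_L$ of the steps $k\ge L$ are successes with $\gamma(k)=h(k)\ge\underline h$.

*Changes of rate have bounded effect.* Let $j_k=\max\{0,\log_2(\gamma(k+1)/\gamma(k))\}$. By (13), $\Phi(k+1)\le D^{j_k}\Phi_{\gamma(k)}(k+1)$. The total decrease of $\log_2\gamma(k)$ after time $L$ is at most $4F$, and $\gamma(k)\le h_0$. Therefore

$$\sum_{k\ge L}j_k\le\log_2(h_0/\gamma_L)+4F\le c/\gamma_L .$$

Combining these facts with (10) and the factor 3 at failures,

$$\Phi(k)\le e^{c/\gamma_L}(1-\underline h/2)^{k-L}\Phi(L).$$

By (13) and the lower bound on $\gamma(k)$, we have $\omega(k)^2\le c\,\Phi_{h_0}(k)\le e^{c/\gamma_L}\Phi(k)$. By (7), $\Phi(L)\le\min\{\omega(L)^2,1/\gamma_L\}$. These give (20) with $\rho_1^2=1-\underline h/2$. □

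The length of the transient is thus governed by $1/\gamma(L)$. We compare this quantity with what a centralized controller can achieve.

**Proposition 8** (Rate at the end of start-up): *We always have $1/\gamma(L)\le c(1+\|y(L)\|)$. Suppose in addition that $A_c$ and $A_2$ have no common eigenvalue, and that an admissible input $u^*$ brings $(x_c(0),z(0))$ to zero in $T\ge N$ steps. Then $L\le T$ and $1/\gamma(L)\le cT$.*

**Proof.** We have $h(L)=h_0$, and (12) gives $\gamma\Phi_\gamma(L)\le n\gamma^2\|y(L)\|^2+\gamma\delta_v^2$. The first claim follows from (7).

For the second, $L\le T$ is immediate. The spectra of $A_c$ and $A_z$ are disjoint, so $A_cS-SA_z=B_cC_z$ has a solution $S$. The variable $w=x_c+Sz$ obeys

$$w(k+1)=A_cw(k)+SB_zu(k).$$

Let $\bar u$ consist of the inputs applied before time $L$, followed by $\hat{\mathbf u}(L)$. Extend $\bar u$ and $u^*$ by zeros, and let $m=L+N\le2T$. Under $\bar u$ we have $z(m)=0$ and $w(m)=y(L)$. Under $u^*$ we have $w(T)=0$. Eliminating $w(0)$,

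$$y(L)=A_c^m\eta,\qquad\eta=\sum_{t=0}^{2T-1}A_c^{-t-1}SB_z\bigl(\bar u(t)-u^*(t)\bigr).$$

Let $\gamma\le\min\{h_0,1/T\}$. Then $(1-\gamma)^{-2T}\le e^4$ and $(1-n\gamma)^{-2T}\le e^{4n}$. Since $U$ is bounded, (14) gives $\eta^TP_\gamma\eta\le cT$. Applying (12) $m$ times gives $y(L)^TP_\gamma y(L)\le cT$. Hence $\gamma\Phi_\gamma(L)\le c\gamma T$ for all such $\gamma$, and (7) yields the claim. □

### 6.3 Overall Stability

Fix $r>0$ so small that every $(x_c,z)$ of norm at most $r$ can be brought to zero by an admissible input in $N$ steps. Such an $r$ exists by Proposition 1. For $x(0)\in X_\infty$, let $T^*(x(0))$ be the least $k\ge1$ for which some admissible input achieves $\|x(k)\|\le r$. This is the centralized minimum time.

**Theorem 9** (Exponential stability on the maximal region): *Let Assumptions 1–3 hold, let $N\ge n_c+n_a+n_2$, and choose any parameters allowed by Table 1. There is $\rho\in(0,1)$ such that the controller (6)–(10), initialized as in Section 3.2, has the following properties for all costs.*

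*(i) The controller can be initialized if and only if $x(0)\in X_\infty$. Both optimizations are then feasible at every step, and $u(k)\in U$.*

*(ii) The set $X_\infty$ is open. For every compact $K\subset X_\infty$ there is $c_K$ such that*

$$
\|x(k)\|+\|\mathbf u(k)\|+\|\mathbf{v_{des}}(k)\|\le c_K\,\rho^k\|x(0)\|,\qquad x(0)\in K,\ k\ge0. \tag{21}
$$

*Thus the origin is exponentially stable, with region of attraction $X_\infty$.*

*(iii) If $A_1$ and $A_2$ have no common eigenvalue on the unit circle, there is a constant $c$ such that*

$$
\|x(k)\|\le\rho^{\,k-cT^*(x(0))},\qquad x(0)\in X_\infty,\ k\ge T^*(x(0)). \tag{22}
$$

*In particular, the state enters $r\mathbb B$ and stays there after at most a fixed multiple of $T^*(x(0))$ steps.*

**Proof.** Take $\rho<1$ larger than both $\rho_1$ and the spectral radius of $A_s$.

Let $K$ be a compact subset of $\{x:\tau(z)<\infty\}$, and let $x(0)\in K$. Proposition 6 gives feasibility. Proposition 4 bounds $L$, proves (21) for $k\le L+N$, and gives $\omega(L)\le c_K\|x(0)\|$. By Proposition 8, $1/\gamma(L)\le c_K$. Then (18)–(20) give

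$$\ell(k)\le c_K\rho_1^k\|x(0)\|,\qquad k\ge L+N.$$

The remaining state $x_s$ obeys a stable linear system driven by $v=C_zz$, so (21) follows. In particular, $\tau(z(0))<\infty$ implies $x(0)\in X_\infty$. Together with Proposition 1, this proves (i) and (ii).

For (iii), write $T^*=T^*(x(0))$ and $T=T^*+N\le(N+1)T^*$. By the choice of $r$, Proposition 8 applies with this $T$. From (18)–(20),

$$\ell(k)\le e^{cT}\rho_1^k,\qquad k\ge2T.$$

The closed-loop trajectory and a minimum-time trajectory start at the same point and use inputs in the bounded set $U$. They therefore differ by at most $e^{cT^*}$ at time $T^*$, when the latter has norm at most $r$. Using boundedness of $U$ again,

$$\|x(k)\|\le e^{cT},\qquad T^*\le k\le2T.$$

Propagating $x_s$ from time $2T$ and enlarging $c$, we obtain $\|x(k)\|\le e^{cT}\rho^k$ for all $k\ge T^*$. This is (22). □

A stabilizable system with all eigenvalues in the closed unit disc can be driven asymptotically to zero from every state by arbitrarily small inputs (Sontag, 1984; Yang et al., 1997). For such cascades, Theorem 9 gives global asymptotic stability, and neither loop uses a model of the other's subsystem.

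The gain over VMK is visible already for $x_1(k+1)=x_1(k)+x_2(k)$, $x_2(k+1)=u(k)$, $|u|\le1$. Their initial feasibility assumption requires a bounded terminal set to be reached in $N$ steps, up to a bounded mismatch. Hence $|x_1+x_2|$ is bounded on their set $X$, whereas $X_\infty=\mathbb R^2$.

A reference model may still be used. Any stable filter with state $x_f$, driven by the first entry of $\mathbf{v_{des}}(k)$, can appear in the costs. By (21), $x_f$ and the error $x_2-x_f$ then decay exponentially too, with no matching condition.

The eigenvalue condition in (iii) cannot be dropped for this controller. Let plant and actuator both be scalar integrators, with $x_2(0)=0$. Constraint (9a) keeps $v$ uniformly bounded, so settling takes at least a multiple of $|x_1(0)|$ steps, while $T^*$ grows as $|x_1(0)|^{1/2}$.

## 7. Information That the Loops Must Share

### 7.1 Necessity for the Maximal Region

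Our inner loop receives $(A_a,B_a,x_a)$. We now show that this cannot be avoided. The question is in the spirit of control design with limited model information (Langbort and Delvenne, 2010).

Consider any design method in which the outer loop acts first. Let $\mu$ denote everything the inner loop knows about the plant at $k=0$, whether from design or from communication. We allow $\mu$ to be any function of $(A_1,B_1,x_1(0))$ and $(A_2,B_2,C)$, with values in any set. The input $u(0)\in U$ may be any function of $\mu$ and $(A_2,B_2,C,U,x_2(0))$. Call the method *lossless* if $x(0)\in X_\infty$ implies $x(1)\in X_\infty$ for every cascade satisfying Assumptions 1–3. A method that always attains the region $X_\infty$ is lossless.

**Theorem 10** (Necessity of disclosure): *Fix $q$ and $n_a\ge1$. There is an actuator $(A_2,B_2,C)$ for which every lossless method has the following property. If two stabilizable plants with initial states, each having $n_a$ eigenvalues outside the closed unit disc, produce the same $\mu$, then*

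$$A_a'=SA_aS^{-1},\qquad B_a'=SB_a,\qquad x_a'(0)=Sx_a(0)$$

*for some invertible $S$. Primes refer to the second plant.*

**Proof.** Let $m=2n_a$ and $x_2=(f_1,\dots,f_m)\in\mathbb R^{qm}$. Take the actuator

$$x_2(k+1)=(f_2,\dots,f_m,0)+u(k),\qquad v=f_1,\qquad U=R\mathbb B,$$

with $R>0$ to be chosen. Here $B_2=I$ and $C$ has full row rank. By the Hautus test, Assumptions 1–3 hold for every stabilizable plant.

*The null controllable set.* The matrix $\Lambda=[A_a^{-1}B_a\ \cdots\ A_a^{-m}B_a]$ has full row rank, since $(A_a,B_a)$ is controllable. The variable $w=x_a+\Lambda x_2$ obeys $w(k+1)=A_aw(k)+\Lambda u(k)$. Let $\nu$ be the norm with unit ball

$$\Bigl\{\sum_{t\ge0}A_a^{-t-1}\Lambda u(t):\ \|u(t)\|\le1\Bigr\}.$$

Its dual norm is $\nu^*(\eta)=\sum_{t\ge0}\|\Lambda^T(A_a^T)^{-t-1}\eta\|$. We claim that

$$
\nu(w)<R\ \Longrightarrow\ x\in X_\infty\ \Longrightarrow\ \nu(w)\le R. \tag{23}
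$$

Along a convergent trajectory, $-w(0)=\sum_tA_a^{-t-1}\Lambda u(t)$, which gives the second implication. If $\nu(w)<R$, such a representation exists with $\sup_t\|u(t)\|<R$. Truncate it and absorb the small remainder into $u(0)$, which is possible because $A_a^{-1}\Lambda$ is onto. This brings $w$ to zero in finite time. After $m$ further zero inputs, $z=0$. Theorem 9(i) gives the first implication.

*A conflicting actuator state.* Consider the affine sets

$$\mathcal A=\{f:x_a(0)+\Lambda f=0\},\qquad \mathcal A'=\{f:x_a'(0)+\Lambda'f=0\}.$$

Suppose they differ. They have equal dimension, so there are $f\in\mathcal A\setminus\mathcal A'$ and $f'\in\mathcal A'\setminus\mathcal A$. Put $g=f'-f$ and $x_2(0)=f+sg$. Then

$$w=s\Lambda g,\qquad w'=-(1-s)\Lambda'g,$$

where $\Lambda g$ and $\Lambda'g$ are nonzero. Choose $s\in(0,1)$ with $\nu(w)=\nu'(w')=:R_0>0$.

For each $R>R_0$, both initial states are null controllable by (23), and the inner loop applies the same input to both. Apply (23) at time 1 and let $R\downarrow R_0$ along a subsequence. We obtain $u$ with

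$$\|u\|\le R_0,\qquad\nu(A_aw+\Lambda u)\le R_0,\qquad\nu'(A_a'w'+\Lambda'u)\le R_0 .$$

*The contradiction.* Choose $\eta$ with $\nu^*(\eta)=1$ and $\eta^Tw=R_0$. Let $\phi=\Lambda^T(A_a^T)^{-1}\eta\ne0$, so that $\nu^*((A_a^T)^{-1}\eta)=1-\|\phi\|$. Then

$$R_0=\eta^TA_a^{-1}(A_aw+\Lambda u)-\phi^Tu\le R_0(1-\|\phi\|)-\phi^Tu .$$

This forces $u=-R_0\phi/\|\phi\|$. The same holds for the second plant, so $\phi=\alpha\phi'$ with $\alpha>0$. Hence the sequence

$$\eta^TA_a^{-i}B_a-\alpha\,\eta'^T(A_a')^{-i}B_a'$$

vanishes for $i=2,\dots,2n_a+1$. By the Cayley–Hamilton theorem for $\operatorname{diag}(A_a,A_a')$, it also vanishes for $i=1$. Thus $\eta^T\Lambda=\alpha\eta'^T\Lambda'$. But $\eta^T\Lambda g=R_0/s>0$, while $\eta'^T\Lambda'g=-R_0/(1-s)<0$.

*Conclusion.* Therefore $\mathcal A=\mathcal A'$. It follows that $\Lambda'=S\Lambda$ and $x_a'(0)=Sx_a(0)$ for some invertible $S$. Comparing consecutive blocks shows that $(A_a')^{-1}S$ and $SA_a^{-1}$ agree on the columns of $A_a^{-i}B_a$ for $1\le i\le n_a$. These columns span $\mathbb R^{n_a}$, so $A_a'=SA_aS^{-1}$. The first block then gives $B_a'=SB_a$. □

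If the outer loop does not depend on the actuator, its first message must therefore determine $(A_a,B_a,x_a(0))$ up to a change of coordinates. The theorem does not cover outer loops that know $U$ or $x_2(0)$.

### 7.2 Local Stability Without Disclosure

Now keep all plant modes in the outer loop. Use the inner loop of Section 3 with $z=x_2$ and $\theta=1$. Define $\Gamma$ and $y$ from $x_p=(x_c,x_a)$ and $A_p=\operatorname{diag}(A_c,A_a)$, with the corresponding rows of $B_1$, scaled so that $\|\Gamma\|\le1$. Replace the outer optimization by the closed-form law

$$
\mathbf d(k)=-\Gamma^TH(k)y(k),\qquad H(k+1)=H(k)+\frac{A_p^{-1}y(k+1)\,y(k)^T}{\|y(k)\|^2}. \tag{24}
$$

Here $H(0)=0$, and $H$ is updated only when $k\ge L$ and $y(k)\neq0$. The update is a normalized gradient rule of the kind used by Goodwin et al. (1980).

**Theorem 11** (Local stability with no shared model): *Under Assumptions 1–3, with $N\ge n_c+n_a+n_2$, this controller respects $U$ and makes the origin locally exponentially stable.*

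**Proof.** The proofs of (11), (15) and Propositions 5 and 6 apply with $(x_p,x_2)$ in place of $(x_c,z)$. Thus $\Sigma=\Gamma\Pi\Gamma^T$ satisfies $0\prec\Sigma\preceq I$. Put $E(k)=I-\Sigma H(k)$ and $m=\operatorname{tr}\Sigma^{-1}$.

Let $k\ge L$, and suppose $\|\mathbf d(k)\|\le\delta$. Then (9d) reads $\|\Delta-\mathbf d\|\le\|(I-\Pi)\mathbf d\|$. Since $\Delta\in\mathcal V$, this forces $\Delta=\Pi\mathbf d$. By (15), $y(k+1)=A_pE(k)y(k)$.

If $y(k)=0$, then $y$ and $\mathbf d$ remain zero. Otherwise put $\xi=E(k)y(k)$, so that $E(k+1)=E(k)-\Sigma\xi y(k)^T/\|y(k)\|^2$. The quantity $\operatorname{tr}(E^T\Sigma^{-1}E)$, which equals $m$ at time $L$, then changes by

$$\frac{-2\|\xi\|^2+\xi^T\Sigma\xi}{\|y(k)\|^2}\le-\frac{\|\xi\|^2}{\|y(k)\|^2}.$$

Suppose $\|\mathbf d\|\le\delta$ at steps $L,\dots,L+j-1$, where $j\ge1$. Then the ratios $\|\xi\|^2/\|y\|^2$ over these steps sum to at most $m$, and $\|H(L+j)\|\le\|\Sigma^{-1}\|(1+\sqrt m)$. The inequality of arithmetic and geometric means gives

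$$\|y(L+j)\|\le\bigl(\|A_p\|^2m/j\bigr)^{j/2}\|y(L)\|\le c\,2^{-j}\|y(L)\| .$$

Hence $\|\mathbf d(L+j)\|\le c\,2^{-j}\|y(L)\|$. As $\mathbf d(L)=0$, the supposition holds for all $j$ by induction, provided $\|y(L)\|$ is small.

For small $x(0)$ we have $L=N$ and $\mathbf d(k)=0$ for $k\le L$, so $y(L)$ is linear in $x(0)$. Since $H$ stays bounded, the argument of Proposition 4 covers the steps up to $L+N$. Proposition 5 and the stability of $A_s$ give the exponential bound thereafter. □

## 8. Conclusions and Future Work

For a stabilizable linear cascade with a controllable actuator and bounded inputs, a hierarchy with one exchange per step can attain the largest region of attraction available to any controller. It needs no model matching, small gain condition or time scale separation. When the subsystems share no eigenvalue on the unit circle, it loses at most a constant factor in settling time. The only model information passed between the loops is the exponentially unstable part of the plant, and this is necessary in the sense of Theorem 10.

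Like that of VMK, the analysis is nominal and covers input constraints only. Disturbances and state constraints remain to be treated, as does the question of order-optimal settling when plant and actuator share an eigenvalue on the unit circle.
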